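# A Short Proof of the Error Bound for Byzantine-Tolerant Distributed Multiclass Sparse Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse discriminant directions can be estimated across many machines by alternating an aggregation step with a group lasso step. Bao et al. [2022] bounded the error of this iteration for mean-aggregation and for median-aggregation with Byzantine machines. We give a short, self-contained proof of their bound. The setting is theirs: a fixed number of balanced Gaussian classes, a well-conditioned common covariance, moderate sparsity and log-dimension, consistent initial estimators supported on the true variables, and a Byzantine fraction bounded away from one half. One argument covers both aggregations, and it does not need the iterates to be sparse. The constant in the tuning parameter may depend on the round and on the confidence level. An example shows that neither dependence can be removed in general.

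## 1 INTRODUCTION

Linear discriminant analysis (LDA) is a basic method for multiclass classification. It models an observation from Class $k$ as $\mathcal N(\mu_k,\Sigma)$ in $\mathbb R^p$. The Bayes rule then depends on the directions
$$\theta_k^*=\Sigma^{-1}(\mu_k-\mu_1),\qquad k=2,\dots,K.$$
If only $s$ variables enter these directions, they can be estimated by a group lasso even when $p$ exceeds the sample size [Mai et al., 2019].

Large datasets are often divided among machines, some of which may be unreliable. Bao et al. [2022] proposed an iteration in which every machine, holding $n$ observations, sends a few $p$-vectors per round. A master machine combines the vectors by their mean or coordinate-wise median and solves a group lasso problem. Their main result, Theorem 3.1, states that the error decreases by a factor of order $\sqrt{s\log p/n}$ per round until it reaches a statistical floor.

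A proof has two obstacles. The median is nonlinear, and it is evaluated at an iterate that depends on both the data and the adversary. Moreover, entrywise bounds on the local covariance matrices give only the weaker factor $s\sqrt{\log p/n}$.

Both obstacles can be handled together. Moving the parameter by $h$ moves each order statistic of the normal machines' errors by at most the largest individual change. In coordinate $j$, this change is a row of one machine's covariance error applied to $h$. It therefore suffices to bound matrices whose rows are borrowed from different machines, which costs one extra factor in a standard union bound.

### 1.1 OUR CONTRIBUTIONS

As in Bao et al. [2022], we consider two systems:

- System I: all machines are normal, and messages are averaged;
- System II: a fraction $\alpha$ of the local machines is Byzantine, and messages are combined by the median.

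Under the conditions of Section 3, our contributions are as follows.

1. We prove their estimation error bound in both systems, with the stated rate in every round. One covariance inequality controls the movement of the median, the error of the master's surrogate loss, and the restricted eigenvalue.
2. We treat System I as System II with a single machine, so it needs no separate analysis.
3. We impose no lower bound on $p$ in terms of $n$ or the number of machines. A short counting lemma covers the case of more than $p^3$ machines. It can be skipped otherwise.
4. We obtain a finite-sample form of the bound, valid for all rounds and all Byzantine messages on one event.

Their support recovery theorem is neither used nor reproved here.

### 1.2 RELATED WORK

Distributed sparse LDA was studied by Tian and Gu [2017] for two classes and by Chen and Sun [2022] for several. The iteration considered here belongs to the surrogate likelihood framework of Wang et al. [2017] and Jordan et al. [2019]. The closest work is Bao et al. [2022], to whom the algorithm and the error bound are due. Their supplementary proof was not available to us, so we make no line-by-line comparison with it.

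For Byzantine failures, Yin et al. [2018] analyzed the median through the Berry–Esseen inequality and a covering of the parameter space; see also Minsker [2019]. Our Lemma A.2 is their argument at a single parameter value. Wang et al. [2026a] state the contraction factor $\sqrt{s\log p/n}$ for median-aggregated pseudo-Huber regression, and close their recursion with a separate result on the sparsity of the iterates. Wang et al. [2026b] treat softmax regression. Wu et al. [2026] bound a trimmed mean by the largest deviation among the normal machines, which is close to our comparison step. They combine this with sparse iterates and entrywise covariance bounds, and obtain a factor of order $s$ times the entrywise error.

Several of our tools are standard. The decomposition into sparse blocks is from Candès et al. [2006], and Loh and Wainwright [2012] use a similar reduction for covariance matrices. The cone argument follows Bickel et al. [2009]. Controlling the lasso noise by a combination of $\ell_1$ and $\ell_2$ norms is in the spirit of Bellec et al. [2018].

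### 1.3 NOTATION

For a matrix $A$ with $p$ rows, $\|A\|_F$ is the Frobenius norm, $\|A\|_2$ is the spectral norm, and $\|A\|_{2,1}$ is the sum of the Euclidean norms of the rows. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and
$$\|A\|_\diamond=\|A\|_F+s^{-1/2}\|A\|_{2,1}.$$
For a vector, $\|v\|_\diamond=\|v\|_2+s^{-1/2}\|v\|_1$. No column of $A$ has larger $\diamond$-norm than $A$. If $A$ has at most $s$ nonzero rows, then $\|A\|_\diamond\le2\|A\|_F$.

The standard normal distribution function is $\Phi$, and $e_j$ is the $j$-th coordinate vector. The median of an even number of values may be any point between the two middle ones. The coordinate-wise median is denoted by $\operatorname{cmed}$.

## 2 MODELS AND ALGORITHMS

Let $p\ge2$, let $K$ be fixed, and put $\Theta^*=(\theta_2^*,\dots,\theta_K^*)$. Let $S$ be the set of nonzero rows of $\Theta^*$, and let $s=|S|$.

There are $L=M+1$ machines, indexed by $m=0,\dots,M$, and machine $0$ is the master. Each machine has $n$ independent observations, so the total is $N=nL$. On every machine, $n_k\ge n/c$ of them belong to Class $k$, where $c\geq1$ is a constant. Machine $m$ computes the class means $\widehat\mu_{m,k}$ and the within-class covariance
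$$\widehat\Sigma_m=\frac1n\sum_{k=1}^K\ \sum_{i\text{ on machine }m,\ Y_i=k}(X_i-\widehat\mu_{m,k})(X_i-\widehat\mu_{m,k})^\top .$$

In System II the master is normal, and at most $\alpha M$ other machines send arbitrary messages. For the analysis, we assign a clean sample to each Byzantine machine as well. The symbols $\widehat\mu_{m,k}$ and $\widehat\Sigma_m$ always refer to clean samples.

Given the current estimate $\theta$ of $\theta_k^*$, the master forms a vector $b_k$ in one of two ways.

**Aggregation 1** (Mean-aggregation). *Let $\widehat\mu_k$ and $\widehat\Sigma$ be the class means and the within-class covariance of all $N$ observations. By averaging local messages, the master obtains*
$$b_k=\widehat\Sigma\theta-(\widehat\mu_k-\widehat\mu_1).$$

**Aggregation 2** (Median-aggregation). *Let $\widetilde\mu_k$ be the $\operatorname{cmed}$ of the $L$ reported values of $\widehat\mu_{m,k}$. Let $\widetilde d_k$ be the $\operatorname{cmed}$ of the $L$ reported values of $\widehat\Sigma_m\theta$. The master sets*
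$$b_k=\widetilde d_k-(\widetilde\mu_k-\widetilde\mu_1).$$

The algorithm starts from $\widehat\Theta^{(0)}=(\widehat\theta_2^{(0)},\dots,\widehat\theta_K^{(0)})$. In round $t$, it forms $B^{(t-1)}=(b_2,\dots,b_K)$ at $\widehat\Theta^{(t-1)}$ and takes $\widehat\Theta^{(t)}$ to be a solution of
$$\min_\Theta\ \frac12\langle\Theta,\widehat\Sigma_0\Theta\rangle-\langle\widehat\Sigma_0\widehat\Theta^{(t-1)}-B^{(t-1)},\Theta\rangle+\lambda_t\|\Theta\|_{2,1}.\tag{2.1}$$
The error after round $t$ is $H^{(t)}=\widehat\Theta^{(t)}-\Theta^*$.

## 3 THEORETICAL RESULTS

We use the conditions of Bao et al. [2022] with their labels. Their condition (C4) concerns only support recovery.

**(C1)** The eigenvalues of $\Sigma$ lie in $[1/c,c]$. There are constants $c_1,c_2>0$ with $c_1^2\le(\mu_k-\mu_d)^\top\Sigma^{-1}(\mu_k-\mu_d)\le c_2^2$ for all $k\ne d$.

**(C2)** $\log p=O(n^\nu)$ and $s=O(n^\beta)$ for some $\nu,\beta<1/3$.

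**(C3)** $\max_k\|\widehat\theta_k^{(0)}-\theta_k^*\|_2=O_{\mathbb P}(a_n)$ with $a_n\to0$. With probability tending to one, the initial estimators are supported in $S$.

**(C5)** $\alpha\le1/2-2\kappa$ for a constant $\kappa>0$.

Condition (C5) is our reading of their requirement $\alpha<1/2$. It includes every fixed $\alpha<1/2$ and every sequence $\alpha\to0$. Their (C2) also requires $n\gtrsim N^\psi$, which we do not need.

### 3.1 ESTIMATION ERROR BOUND

Put
$$\rho_n=\sqrt{\frac{s\log p}{n}},\qquad
\varepsilon_n=\begin{cases}\sqrt{\log p/N},&\text{System I},\\[2pt] \sqrt{\log p/N}+\alpha/\sqrt n+1/n,&\text{System II}.\end{cases}$$

**Theorem 3.1** (Bao et al., 2022, Theorem 3.1). *Assume (C1)–(C3) and (C5), and fix $T\ge1$ and $\delta\in(0,1)$. There is a constant $D$ with the following property. Choose*
$$\lambda_t=D_t\,(\varepsilon_n+a_n\rho_n^{\,t}),$$
*where the constants satisfy $D_1\ge D$ and $D_t\ge DD_{t-1}$. Then in both systems, for all large $n$ and with probability at least $1-\delta$,*
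$$\max_{2\le k\le K}\|\widehat\theta_k^{(t)}-\theta_k^*\|_2\le72c\sqrt s\,\lambda_t,\qquad t=1,\dots,T.$$
*The constant $D$ can be chosen independently of $\delta$ if $p\to\infty$ and $\mathbb P(\|H^{(0)}\|_F\le A_0\sqrt s\,a_n)\to1$ for some constant $A_0$. Both requirements hold automatically when $s\to\infty$.*

This is the bound $O_{\mathbb P}(\sqrt s\lambda_t)$ of Bao et al. [2022]. They write a single sufficiently large constant in place of $D_t$. Appendix B shows that this constant must in general be allowed to depend on $t$ and $\delta$, since otherwise (2.1) can have no solution.

We derive Theorem 3.1 from a finite-sample statement about one round. For $\eta\in(0,1)$, let $\ell=\log(p/\eta)$. Define $\rho$ and $\varepsilon$ as $\rho_n$ and $\varepsilon_n$ with $\ell$ in place of $\log p$.

**Theorem 3.2.** *Assume (C1) and (C5). There are constants $c_0>0$ and $C_0\ge1$, depending only on $K,c,c_1,c_2,\kappa$, with the following property. If $\eta\le c_0$ and $\rho\le c_0$, then with probability at least $1-C_0\eta$ the following holds simultaneously for all rounds and all Byzantine messages. Whenever*
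$$\|H^{(t-1)}\|_\diamond\le c_0\quad\text{and}\quad\lambda_t\ge C_0\Big(\varepsilon+\sqrt{\ell/n}\,\|H^{(t-1)}\|_\diamond\Big),\tag{3.1}$$
*problem (2.1) has a solution, and every solution satisfies*
$$\|H^{(t)}\|_\diamond\le72c\sqrt s\,\lambda_t .$$

The same norm appears in the hypothesis and in the conclusion. The theorem can therefore be iterated without any information about the supports of the iterates.

**Corollary 3.1.** *In the setting of Theorem 3.2, let $C_1=72cC_0$ and suppose that $\rho$ is below a sufficiently small constant. Given $r_0\le c_0$, set*
$$r_t=C_1(\sqrt s\,\varepsilon+\rho\,r_{t-1}),\qquad\lambda_t=\frac{r_t}{72c\sqrt s}.$$
*On the event of Theorem 3.2, if $\|H^{(0)}\|_\diamond\le r_0$, then for every $t\ge1$,*
$$\|H^{(t)}\|_\diamond\le2C_1\sqrt s\,\varepsilon+(C_1\rho)^t r_0 .$$

In particular, if $r_0=O(\rho)$, the error is $O(\sqrt s\,\varepsilon)$ once $t\ge\log(N/n)/\log\{(C_1\rho)^{-2}\}$.

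## 4 CONCLUSIONS

We have given one short proof of the error bound for mean- and median-aggregated sparse LDA. The median is estimated only at the true parameter, and its movement from there is controlled separately. With at most $p^3$ machines, that control comes from the same covariance inequality that supplies the restricted eigenvalue. With more machines, a count of threshold crossings suffices. The constants depend on $K$, and we have not studied a growing number of classes.

## References

Y. Bao, W. Liu, X. Mao, and W. Xiong. Byzantine-tolerant distributed multiclass sparse linear discriminant analysis. *UAI*, PMLR 180:129–138, 2022.

P. C. Bellec, G. Lecué, and A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Annals of Statistics*, 46, 2018.

P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37, 2009.

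S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

E. J. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 59, 2006.

H. Chen and Q. Sun. Distributed sparse multicategory discriminant analysis. *AISTATS*, PMLR 151:604–624, 2022.

W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, 1971.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

M. I. Jordan, J. D. Lee, and Y. Yang. Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, 114, 2019.

P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics*, 40, 2012.

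Q. Mai, Y. Yang, and H. Zou. Multiclass sparse discriminant analysis. *Statistica Sinica*, 29, 2019.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

S. Minsker. Distributed statistical estimation and rates of convergence in normal approximation. *Electronic Journal of Statistics*, 13, 2019.

L. Tian and Q. Gu. Communication-efficient distributed sparse linear discriminant analysis. *AISTATS*, 2017.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

J. Wang, M. Kolar, N. Srebro, and T. Zhang. Efficient distributed learning with sparsity. *ICML*, 2017.

Y. Wang, L. Zhang, and K. Li. Byzantine-robust distributed sparse learning revisited. arXiv:2605.13283, 2026a.

Y. Wang, Y. Sun, B. Li, and K. Li. Byzantine-robust distributed sparse softmax regression. arXiv:2611.09110, 2026b.

X. Wu, R. Liang, and J. Q. Shi. Byzantine-robust sparse regression with missing covariates. arXiv:2610.35321, 2026.

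D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. *ICML*, 2018.

## A PROOFS OF THE MAIN RESULTS

In Sections A.1–A.3 we work under the assumptions of Theorem 3.2. The letter $C$ denotes constants depending only on $K,c,c_1,c_2,\kappa$. The constants $c_0$ and $C_0$ are chosen last. Since $\eta,\rho\le c_0$, we may assume that $\ell\ge1$ and that $n/\ell$ is large.

We use four classical inequalities.

- **Bernstein** [Vershynin, 2018, Theorem 2.8.1]. Let $\xi_i$ be independent and centered, with sub-exponential norms at most $w_i$. With probability at least $1-2e^{-y}$,
$$\Big|\sum_i\xi_i\Big|\le C\Big(\sqrt{y\textstyle\sum_iw_i^2}+y\max_iw_i\Big).$$
- **Berry–Esseen** [Feller, 1971, XVI.5]. The distribution function of a standardized sum of $n$ i.i.d. variables is uniformly within $3\beta_3/\sqrt n$ of $\Phi$. Here $\beta_3$ is the standardized third absolute moment.
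- **Dvoretzky–Kiefer–Wolfowitz** [Massart, 1990]. With probability at least $1-2e^{-2Lx^2}$, the empirical distribution function of $L$ i.i.d. variables is uniformly within $x$ of the true one.
- **Relative Vapnik–Chervonenkis** [Boucheron et al., 2005, Theorem 5.1]. Suppose a class of sets cuts at most $\mathsf S$ subsets from any $2L$ points. Let $P_L$ be the empirical measure of $L$ independent draws from $P$, and put $\Lambda=(\log(4\mathsf S)+y)/L$. With probability at least $1-e^{-y}$, every set in the class satisfies $P_L-P\le2\sqrt{P_L\Lambda}$, and hence $P_L\le2P+4\Lambda$.

### A.1 TECHNICAL LEMMAS

An orthogonal change of coordinates within each class gives
$$E_m:=\widehat\Sigma_m-\Sigma=\frac1n\sum_{i=1}^{n-K}z_{mi}z_{mi}^\top-\Sigma,\tag{A.1}$$
where the $z_{mi}$ are independent $\mathcal N(0,\Sigma)$ vectors.

**Lemma A.1.** *If $L\le e^{3\ell}$, then with probability at least $1-2\eta$,*
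$$\sum_{j=1}^p|u_j|\max_m|(E_mv)_j|\le C\rho\,\|u\|_\diamond\|v\|_\diamond\qquad\text{for all }u,v\in\mathbb R^p.$$

*Proof.* Sort the entries of $v$ by decreasing magnitude and cut them into blocks $v^1,v^2,\dots$ of size $s$. Then $\|v^{i+1}\|_2\le\|v^i\|_1/\sqrt s$, so $\sum_i\|v^i\|_2\le\|v\|_\diamond$. The same holds for $u$. The left side of the claim is a seminorm in each of $u$ and $v$. It therefore suffices to bound it by $C\rho$ for Euclidean unit vectors supported on sets $J$ and $J'$ of size $s$.

For each $j\in J$, choose a machine $m(j)$ attaining the maximum. Let $G$ be the $J\times J'$ matrix whose row $j$ is taken from $E_{m(j)}$. The left side is at most $\|G\|_2$. There are at most $(p^2L)^s$ choices of $(J,J',m(\cdot))$. For each choice, $\|G\|_2\le2\max u^\top Gv$, where $u$ and $v$ range over $1/4$-nets of the unit sphere with at most $9^s$ points each.

Fix one choice and one pair of net points. Let $u_m$ be the restriction of $u$ to $\{j:m(j)=m\}$, so that $\sum_mu_m=u$ and $\sum_m\|u_m\|_2^2=1$. By (A.1),
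$$u^\top Gv=\sum_m\sum_{i=1}^{n-K}\frac{(u_m^\top z_{mi})(v^\top z_{mi})-u_m^\top\Sigma v}{n}-\frac Kn\,u^\top\Sigma v.$$
The summands are independent and centered, with sub-exponential norms at most $C\|u_m\|_2/n$. Bernstein's inequality gives
$$|u^\top Gv|\le C\big(\sqrt{y/n}+y/n+1/n\big)$$
with probability at least $1-2e^{-y}$. Take $y=s\log(81p^2L)+\ell\le Cs\ell$ and apply the union bound. ∎

Next consider the errors at the true parameter. For fixed $j$ and $k$, let
$$\xi_m=(\widehat\mu_{m,k}-\mu_k)_j\qquad\text{or}\qquad\xi_m=(E_m\theta_k^*)_j\quad(k\ge2).\tag{A.2}$$
Each of these $(2K-1)p$ families is i.i.d. over $m$. For some $\sigma\asymp n^{-1/2}$, it satisfies
$$\sup_x|\mathbb P(\xi_m\le x)-\Phi(x/\sigma)|\le\frac C{\sqrt n},\qquad
\mathbb P\Big(|\xi_m|>C\sqrt{y/n}\Big)\le2e^{-y}\quad(1\le y\le n).\tag{A.3}$$
The first type of family is Gaussian, so (A.3) is immediate. For the second, (C1) shows that the products $(e_j^\top z_{mi})(z_{mi}^\top\theta_k^*)$ have bounded sub-exponential norm and variance
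$$\Sigma_{jj}\,\theta_k^{*\top}\Sigma\theta_k^*+(\Sigma\theta_k^*)_j^2\asymp1.$$
Also $|\mathbb E\xi_m|\le C/n$, and a shift of this size changes $\Phi(x/\sigma)$ by at most $C/\sqrt n$. The Berry–Esseen and Bernstein inequalities now give (A.3).

**Lemma A.2.** *Let $q(\gamma)=C\big(\gamma/\sqrt n+1/n+\sqrt{\ell/N}\big)$ with $C$ large enough. For each family (A.2), the following holds with probability at least $1-2e^{-\ell}$. For every $\gamma\in[0,1/2-\kappa]$, fewer than $(1/2-\gamma)L$ of the $\xi_m$ exceed $q(\gamma)$, and fewer than $(1/2-\gamma)L$ are below $-q(\gamma)$.*

*Proof.* Suppose first that $\ell/L\le\kappa^2/16$. By (A.3) and the Dvoretzky–Kiefer–Wolfowitz inequality, with the stated probability the empirical distribution function is uniformly within
$$w=C/\sqrt n+\sqrt{\ell/L}\le\kappa/2$$
of $\Phi(\cdot/\sigma)$. Let $x=\sigma\Phi^{-1}(1/2+\gamma+3w/2)$. The fractions of values above $x$ and below $-x$ are each at most $1/2-\gamma-w/2$. Since $\Phi^{-1}$ is Lipschitz on $[1/2,1-\kappa/4]$, we have $x\le C\sigma(\gamma+w)\le q(\gamma)$.

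Otherwise, put $y=(L\log4+\ell)/(\kappa L)$, so that $1\le y\le C\ell/L\le n$. Take a union bound over subsets of machines in (A.3). The probability that at least $\kappa L$ of the $|\xi_m|$ exceed $C\sqrt{y/n}$ is at most
$$2^L(2e^{-y})^{\kappa L}\le e^{-\ell}.$$
This suffices, because $C\sqrt{y/n}\le q(0)$ and $\kappa\le1/2-\gamma$. ∎

The last lemma is needed only when $L>e^{3\ell}=(p/\eta)^3$. It counts the machines whose error can cross a level $x$ when the parameter moves by $h$.

**Lemma A.3.** *Suppose $L>e^{3\ell}$. Fix $j$ and $k\ge2$, and let $V_m=E_me_j$. With probability at least $1-e^{-\ell}$, for all $h\in\mathbb R^p$ and $x\in\mathbb R$,*
$$\frac1L\#\big\{m:|V_m^\top\theta_k^*-x|\le|V_m^\top h|\big\}\le C\big(\|h\|_2+n^{-1/2}+L^{-1/2}\big).$$

*Proof.* Split the sum in (A.1) into two halves and subtract $\Sigma/2$ from each. This writes $V_m=V'+V''$ with $V'$ and $V''$ independent. A mean and variance calculation gives $\mathbb E|V'^\top h|\le C\|h\|_2/\sqrt n$. By the Berry–Esseen inequality, $V''^\top\theta_k^*$ falls in any given interval of length $a$ with probability at most $C(a\sqrt n+n^{-1/2})$. Conditioning on $V'$ therefore gives
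$$\mathbb P\big(|V_m^\top\theta_k^*-x|\le2|V'^\top h|\big)\le C(\|h\|_2+n^{-1/2}).$$
The same holds with the halves exchanged. Since $|V_m^\top h|\le2\max(|V'^\top h|,|V''^\top h|)$, the event being counted has probability at most $C(\|h\|_2+n^{-1/2})$.

Each set $\{v:|v^\top\theta_k^*-x|\le|v^\top h|\}$ is a union of two intersections of two half-spaces. Half-spaces have VC dimension $p+1$, so Sauer's lemma gives $\mathsf S\le(2L+1)^{4(p+1)}$. Since $p\le e^\ell<L^{1/3}$, we have $\log(4\mathsf S)+\ell\le C\sqrt L$. The relative Vapnik–Chervonenkis inequality with $y=\ell$ completes the proof. ∎

### A.2 THE AGGREGATION ERROR

**Proposition A.1.** *In either system, the following holds with probability at least $1-C\eta$. For all $k\ge2$, all $u\in\mathbb R^p$, all $h$ with $\|h\|_2\le c_0$, and all Byzantine messages, the vector $b_k$ formed at $\theta=\theta_k^*+h$ satisfies*
$$|u^\top(b_k-\Sigma h)|\le C\|u\|_\diamond\big(\sqrt s\,\varepsilon+\rho\|h\|_\diamond\big).$$

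*Proof.* Consider System II. We work on the events of Lemma A.2 for all families (A.2). We also use Lemma A.1 if $L\le e^{3\ell}$, and Lemma A.3 for all $j,k$ otherwise. Since $pe^{-\ell}=\eta$, the total failure probability is at most $C\eta$.

A median of $L$ numbers lies in $[-x,x]$ if fewer than $L/2$ of them exceed $x$ and fewer than $L/2$ are below $-x$. The Byzantine machines add at most $\alpha L$ to either count. Hence Lemma A.2 with $\gamma=\alpha$ gives
$$\max_{1\le d\le K}\|\widetilde\mu_d-\mu_d\|_\infty\le q(\alpha)\le C\varepsilon.$$
Put $g=\widetilde d_k-\Sigma\theta$. Because $\Sigma\theta_k^*=\mu_k-\mu_1$,
$$b_k-\Sigma h=g-(\widetilde\mu_k-\mu_k)+(\widetilde\mu_1-\mu_1).$$
Since $\|u\|_1\le\sqrt s\|u\|_\diamond$, the last two terms obey the required bound. It remains to treat $g$. Its coordinate $g_j$ is a median of $L$ numbers, to which a normal machine contributes $(E_m\theta_k^*)_j+(E_mh)_j$.

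*Case $L\le e^{3\ell}$.* The same count gives
$$|g_j|\le q(\alpha)+\max_m|(E_mh)_j|.$$
Multiply by $|u_j|$, sum over $j$, and apply Lemma A.1.

*Case $L>e^{3\ell}$.* Let $\gamma$ be the right side of the inequality in Lemma A.3. Each of $\|h\|_2$, $n^{-1/2}$ and $L^{-1/2}$ is at most $c_0$, so $\gamma\le\kappa$ when $c_0$ is small. Put $x=q(\alpha+\gamma)$. A machine whose contribution exceeds $x$ is Byzantine, or has $(E_m\theta_k^*)_j>x$, or is counted in Lemma A.3. There are fewer than
$$\alpha L+(1/2-\alpha-\gamma)L+\gamma L=L/2$$
such machines. The same argument applies at $-x$. Thus
$$\|g\|_\infty\le q(\alpha+\gamma)\le C\big(\varepsilon+\|h\|_2/\sqrt n\big).$$
The claim follows from $\|u\|_1\le\sqrt s\|u\|_\diamond$ and $\sqrt{s/n}\le\rho$.

Finally, Aggregation 1 is Aggregation 2 for one normal machine holding all $N$ observations. Apply what we have proved with $(L,n,\alpha)$ replaced by $(1,N,0)$. This gives System I, because $\sqrt{s\ell/N}\le\rho$ and $1/N\le\sqrt{\ell/N}$. ∎

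### A.3 PROOF OF THEOREM 3.2

We work on the events of Proposition A.1 and of Lemma A.1 applied to the master alone. Summing the latter over the $K-1$ columns gives
$$|\langle U,E_0H\rangle|\le C\rho\|U\|_\diamond\|H\|_\diamond\qquad\text{for all }U,H.\tag{A.4}$$
Define
$$R=\widehat\Sigma_0H^{(t-1)}-B^{(t-1)}=E_0H^{(t-1)}-\big(B^{(t-1)}-\Sigma H^{(t-1)}\big).$$
If $C_0$ is large enough, then (A.4), Proposition A.1 and (3.1) give, for all $U$,
$$|\langle R,U\rangle|\le C\|U\|_\diamond\big(\sqrt s\,\varepsilon+\rho\|H^{(t-1)}\|_\diamond\big)\le\tfrac12\sqrt s\,\lambda_t\|U\|_\diamond.\tag{A.5}$$

The objective (2.1) at $\Theta^*+H$, minus its value at $\Theta^*$, is
$$F(H)=\tfrac12\langle H,\widehat\Sigma_0H\rangle-\langle R,H\rangle+\lambda_t\big(\|\Theta^*+H\|_{2,1}-\|\Theta^*\|_{2,1}\big).$$
Since $\Theta^*$ has $s$ nonzero rows, the last bracket is at least
$$\|H\|_{2,1}-2\sqrt s\|H\|_F=\sqrt s\,\big(\|H\|_\diamond-3\|H\|_F\big).$$
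Together with (A.5), this yields
$$2F(H)\ge\langle H,\widehat\Sigma_0H\rangle+\sqrt s\,\lambda_t\big(\|H\|_\diamond-6\|H\|_F\big).\tag{A.6}$$

Suppose that $F(H)\le0$. The quadratic term is nonnegative, so $\|H\|_\diamond\le6\|H\|_F$. By (A.4), for small $c_0$,
$$\langle H,\widehat\Sigma_0H\rangle\ge(1/c-36C\rho)\|H\|_F^2\ge\|H\|_F^2/(2c).$$
Substituting into (A.6) gives $\|H\|_F\le12c\sqrt s\lambda_t$, and hence $\|H\|_\diamond\le72c\sqrt s\lambda_t$.

The set $\{F\le0\}$ is therefore compact, and it contains $0$. So a minimizer exists, and every minimizer satisfies the bound. ∎

### A.4 PROOFS OF THEOREM 3.1 AND COROLLARY 3.1

*Proof of Theorem 3.1.* Take $\eta=\min\{c_0,\delta/(2C_0)\}$. Since $p\ge2$, there is a constant $\omega\ge1$ with $\ell\le\omega^2\log p$. By (C2), $s\sqrt{\log p/n}\to0$. Hence $\rho\to0$, and $\sqrt s\lambda_t\to0$ for $1\le t\le T$.

Set $D_0=1$ and $\lambda_0=\varepsilon_n+a_n$. By (C3), $\|H^{(0)}\|_\diamond=O_{\mathbb P}(a_n)$. So there is a constant $A\ge72c$ such that, for large $n$ and with probability at least $1-\delta/2$,
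$$\|H^{(t)}\|_\diamond\le\min\{c_0,\ A\sqrt s\,\lambda_t\}\tag{A.7}$$
holds for $t=0$. Intersect this event with that of Theorem 3.2, and put $D=C_0\omega(1+A)$.

If (A.7) holds at $t-1$, then
$$C_0\Big(\varepsilon+\sqrt{\ell/n}\,\|H^{(t-1)}\|_\diamond\Big)\le C_0\omega(\varepsilon_n+A\rho_n\lambda_{t-1})\le DD_{t-1}(\varepsilon_n+a_n\rho_n^{\,t})\le\lambda_t.$$
Theorem 3.2 gives $\|H^{(t)}\|_\diamond\le72c\sqrt s\lambda_t$. This is the claimed bound, and for large $n$ it implies (A.7) at $t$.

For the last assertion, take $\eta=1/p$ and $\omega=\sqrt2$. With $A=\max\{72c,2A_0\}$, both events have probability tending to one. ∎

*Proof of Corollary 3.1.* We have $\sqrt s\,\varepsilon\le3\rho$. For small $\rho$, it follows that $C_1\rho\le1/2$ and that $r_{t-1}\le c_0$ implies $r_t\le c_0$. Theorem 3.2 then gives $\|H^{(t)}\|_\diamond\le r_t$ by induction. Summing the recursion for $r_t$ proves the claim. ∎

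## B THE CONSTANT IN THE TUNING PARAMETER

This appendix is not used in the proofs above. It explains why $D_t$ depends on $t$ and $\delta$.

Consider System I with two equal classes and
$$p=n^2,\quad N=n^4,\quad\Sigma=\operatorname{diag}(1,144,\dots,144),\quad\theta_2^*=e_1,\quad a_n=\rho_n.$$
Conditions (C1) and (C2) hold, as does $n\gtrsim N^{1/4}$. Also $\varepsilon_n=o(\rho_n^3)$. Unless stated otherwise, the claims below hold with probability tending to one.

**A direction in the kernel.** Write $n\widehat\Sigma_0=Z^\top Z$ with $Z=(z,12\Gamma)$, where $z\in\mathbb R^{n-2}$ and $\Gamma\in\mathbb R^{(n-2)\times(p-1)}$ are standard Gaussian. We use the standard argument for the $\ell_1$-quotient property [Foucart and Rauhut, 2013, Chapter 11].

For a fixed unit vector $y$,
$$\mathbb P\big(\|\Gamma^\top y\|_\infty\le\sqrt{\log n}\big)\le\exp(-n^{3/2-o(1)}).$$
All columns of $\Gamma$, and $z$, have norm at most $2\sqrt n$. A union bound over a $1/n$-net with at most $(3n)^n$ points shows that $\|\Gamma^\top y\|_\infty\ge\frac12\sqrt{\log n}$ for all unit $y$. By linear programming duality, $\Gamma w=z$ has a solution with $\|w\|_1\le6/\rho_n$. Hence $v=(1,-w/12)$ satisfies
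$$\widehat\Sigma_0v=0,\qquad v_1=1,\qquad\|v\|_1\le1+1/(2\rho_n).$$

Suppose that the current iterate is $(1-\tau)e_1$ with $0\le\tau\le1$. Bernstein's inequality gives $\|b_2+\tau e_1\|_\infty=O_{\mathbb P}(\varepsilon_n)$, uniformly in $\tau$. Along the ray through $v$, the objective (2.1) is linear, with slope
$$b_2^\top v+\lambda_t\|v\|_1\le-\tau+\big(\lambda_t+O_{\mathbb P}(\varepsilon_n)\big)\big(1+1/(2\rho_n)\big).$$
For $t\le2$ we have $\varepsilon_n=o(\lambda_t)$. So (2.1) is unbounded below whenever $\tau\ge0.9\,\lambda_t/\rho_n$.

**Dependence on the round.** Start at $\theta_2^*$ and take $D_1=D_2$ equal to any constant. Put
$$\tau=\frac{\lambda_1+(b_2)_1}{(\widehat\Sigma_0)_{11}}=(1+o_{\mathbb P}(1))\lambda_1.$$
At $(1-\tau)e_1$, the smooth part of the first objective has gradient $b_2-\tau\widehat\Sigma_0e_1$. Its first coordinate is $-\lambda_1$. The others are uniformly $O_{\mathbb P}(\rho_n\lambda_1+\varepsilon_n)=o_{\mathbb P}(\lambda_1)$. Hence this point is the unique first iterate. Since $\lambda_1\sim\lambda_2/\rho_n$, the second problem has no solution.

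**Dependence on the confidence level.** Start at $(1-Wa_n)e_1$, where $W$ is an independent standard exponential variable. Condition (C3) holds. For any constant $D_1$, the first problem is unbounded below when $W\ge D_1$, apart from an event of vanishing probability. It therefore has no solution with probability at least $e^{-D_1}-o(1)$.

**Bounded dimension.** These failures do not occur when $p$ is bounded. In that case, (A.4) gives $\widehat\Sigma_0\succeq I/(2c)$ for large $n$. The inequality $F(H^{(t)})\le0$ and the first bound in (A.5) then give
$$\|H^{(t)}\|_\diamond\le C_p\big(\lambda_t+\varepsilon+\rho\|H^{(t-1)}\|_\diamond\big),$$
where $C_p$ also depends on $p$. By induction, the error is $O_{\mathbb P}(\lambda_t)$ for every choice of positive constants $D_t$.
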